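# Recovering Well-Separated Prices from Transaction Totals: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

We revisit the problem of recovering product prices $p\in\mathbb R^N_{>0}$ and purchases $A\in\{0,1\}^{M\times N}$ from noisy transaction totals $y=Ap+\eta$, with $N$ unknown. Fleder and Shah assume that every product is bought alone at least once, that $\|\eta\|_\infty<\delta$, and that different baskets differ in price by more than $2\delta N$. Their main theorem states that a greedy algorithm then finds $A$ exactly and $p$ to within $\delta$.

We give a short analysis under the same assumptions. It names the algorithm's output in advance, uses one noise inequality, and checks one pass through the sorted totals.

The analysis also shows that the theorem needs a small correction. The published algorithm finds $N$, the prices to within $\delta$, and every basket except possibly one: "everything but the cheapest product" may be reported as "everything". For $N\ge2$, this can happen exactly when the cheapest price is below $2\delta(N+1)$. If the algorithm instead selects the smallest basket that passes its test, the full conclusion holds under the original assumptions.

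Keywords: Linear Inverse Problems; Subset Sums; Signature Condition; Transactions Data

## 1 INTRODUCTION

A card statement records what a customer paid, but not what the customer bought. Fleder and Shah [6] showed that many totals from one vendor can reveal both the price list and the individual purchases. Their method reads the totals in increasing order. Whenever the prices found so far cannot explain a total, it declares that total a new price.

In this work we give a proof about as short as the description of the method. Table 1 compares it with the earlier arguments.

| Argument | Noise | Structure |
|---|---|---|
| Sparsest fit [5, 7] | No | Induction over sorted totals, using exact equalities |
| Fleder and Shah [6, Theorem 2] | Yes | Induction over products, with sets of unexplained transactions and four chains of inequalities |
| This work | Yes | One noise inequality, then an induction containing no estimates |

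Table 1. Correctness arguments for greedy recovery from subset sums.

### 1.1 Problem Statement

We are given $\delta>0$ and totals $y\in\mathbb R^M_{>0}$ satisfying

$$y=Ap+\eta,\qquad A\in\{0,1\}^{M\times N},\quad p\in\mathbb R^N_{>0},\quad \|\eta\|_\infty<\delta. \tag{1}$$

The task is to find $N$ and $A$, and to estimate $p$.

Write $[N]=\{1,\dots,N\}$, and $v(T)=\sum_{i\in T}v_i$ for any vector $v$. The *basket* of transaction $j$ is $\{i:A_{ji}=1\}$. The *separation* of $p$ is

$$\Delta=\min\{|p(S)-p(T)|: S,T\subseteq[N],\ S\ne T\}.$$

We always assume $\Delta>0$. Totals carry no product labels, so we number the products by price: $p_1<\dots<p_N$.

### 1.2 Contributions

**A short proof.** Suppose that every product is bought alone at least once and that $\Delta>2\delta N$. Let $q_i$ be the least amount paid for product $i$ alone. This is within $\delta$ of $p_i$ by (1), and it is defined without reference to the algorithm. We can therefore deal with the noise once, before the algorithm starts. It remains only to check that the algorithm stores $q_1,\dots,q_N$. The proof, in Section 3.3, uses no outside result.

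**A sharp correction.** Under these assumptions, the conclusion $\hat A=A$ of [6, Theorem 2] is false as printed, already for two products and three transactions. We prove it for the published algorithm for every price vector for which it holds, namely when $N=1$ or $p_1\ge2\delta(N+1)$. We also prove it with no added assumption after changing the rule that chooses among acceptable baskets.

**Approximate search.** The same argument covers the approximate subset-sum variant of the algorithm. For that variant, [6, Theorem 3] assumes $N\ge4$ and $\Delta>4\delta(N+1)$. We replace these two assumptions by $\Delta\ge3\delta(N+1)$.

### 1.3 Related Work

The model, the algorithm and its acceptance test are due to Fleder and Shah [6]. The noiseless form of the algorithm is the *sparsest-fit* algorithm of Jagabathula and Shah [7, Lemma IV.1], also used by Farias, Jagabathula and Shah [5].

Our induction over sorted totals follows those noiseless arguments. Such an induction also appears in the proof of [6, Theorem 3]. That proof uses the larger separation, estimates errors inside the inductive step, and takes as given that each total is either the next price or a sum of known prices. Our addition is to fix the vector $q$ beforehand. This makes that dichotomy immediate and leaves an induction no harder than the noiseless one.

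A similar model arises in blind source separation over a finite alphabet. Behr and Munk [2] recover mixing weights from noiseless data by repeatedly taking the least unexplained value. Stability under a separation assumption is proved in [1, Theorem 1.4] and [3, Theorem 2.2]. Those theorems compare two admissible models with nearby observations, and do not analyze the algorithm considered here.

## 2 ALGORITHM: ONE PASS THROUGH THE TOTALS

### 2.1 Description

The algorithm keeps a list $\hat p=(\hat p_1,\dots,\hat p_n)$ of prices. We call the subsets of $[n]$ *available*. A set $T$ *fits* a total $b$ if

$$|b-\hat p(T)|\le(|T|+1)\delta. \tag{2}$$

**Algorithm 1** (after [6]). Input: $y$ and $\delta$.

1. Start with the empty list.
2. For each distinct total $b$, in increasing order:
   - If no available set fits $b$, append $b$ to the list as $\hat p_{n+1}$ and assign it the set $\{n+1\}$.
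   - Otherwise, assign to $b$ an available set that fits it, chosen by a *selection rule*.
3. Return $\hat p$, its length $\hat N$, and the matrix $\hat A$ whose $j$th row is the indicator vector of the set assigned to $y_j$.

The pseudocode in [6] stores the first total without testing it. Under the assumptions below this makes no difference when all baskets are nonempty, since every total then exceeds $\delta$ and $\emptyset$ does not fit. Totals from empty baskets are pure noise, and the proof in [6] sets them aside. Starting with the empty list does so automatically.

### 2.2 Selection Rules

We consider two rules in particular.

- **Lowest score.** Choose a fitting set that minimizes the *score* $|b-\hat p(T)|/(|T|+1)$.
- **Smallest set.** Choose a fitting set that minimizes $|T|$.

The algorithm of [6], with its multiplicity parameter $k$ equal to $1$, minimizes the score over all available sets and then applies test (2) to the minimizer. A set fits exactly when its score is at most $\delta$, so this is the lowest-score rule.

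### 2.3 Implementation

**Exact search.** Under the assumptions of Theorem 2 below, trying every available set takes time polynomial in $M$, $N$ and $\|y\|_\infty/\delta$, the parameters also used in [6]. This follows from the standard count for distinct subset sums (cf. [4]). The $2^N$ subset sums lie in $[0,Np_N]$ and are more than $2\delta N$ apart, so

$$2\delta(2^N-1)<p_N<\|y\|_\infty+\delta.$$

Hence $2^N=O(\|y\|_\infty/\delta)$, and either rule needs $O(M\log M+MN\|y\|_\infty/\delta)$ arithmetic operations in all. Note that the ratio $\|y\|_\infty/\delta$ is itself at least exponential in $N$.

**Approximate search.** Section 2.3 of [6] uses a subset-sum routine that may relax (2) by a further $(n+1)\delta$. Since $|T|\le n$, that guarantee implies the following two properties, which we take as the definition of an *approximate search*.

- If some available set fits $b$, the search returns an available set.
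- Any set $T$ that it returns is available and satisfies $|b-\hat p(T)|\le2(n+1)\delta$.

In this variant the returned set is assigned to $b$. If no set is returned, $b$ is stored as a new price, as before.

## 3 MAIN RESULT

### 3.1 Guarantee

**Condition 1 (Signature Condition [6]).** *For every $i\in[N]$, some transaction has basket $\{i\}$.*

The hypotheses of the next theorem are exactly those of [6, Theorem 2].

**Theorem 2.** *Assume (1), Condition 1 and $\Delta>2\delta N$. Under any selection rule, Algorithm 1 returns $\hat N=N$, and $\hat p_i$ is the least total with basket $\{i\}$. In particular, $\|\hat p-p\|_\infty<\delta$. Moreover:*

*(a) Under the smallest-set rule, $\hat A=A$.*

*(b) Under any rule, $\hat A=A$ if $p_1\ge2\delta(N+1)$.*

*(c) Under any rule, the only possible error is that the basket $[N]\setminus\{1\}$ is reported as $[N]$.*

**Theorem 3.** *Assume (1), Condition 1 and $\Delta\ge3\delta(N+1)$. With any approximate search, Algorithm 1 returns $\hat N=N$, $\hat A=A$, and prices with $\|\hat p-p\|_\infty<\delta$.*

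### 3.2 Need for the Correction

Take $\delta=1$ and $p=(5,10)$, so that $\Delta=5>2\delta N$. Let three transactions have baskets $\{1\},\{2\},\{2\}$ and totals

$$y=(4.1,\ 9.1,\ 10.9).$$

All the hypotheses hold, and the algorithm stores $4.1$ and $9.1$. For the last total, the true basket $\{2\}$ has score $1.8/2=0.9$, while $\{1,2\}$ has score $2.3/3<0.9$. The published algorithm therefore reports $\{1,2\}$. The proof in [6] does not check that the fitting set is unique once all $N$ prices are known, and here it is not.

The example generalizes, and shows that the bound in Theorem 2(b) is exact.

**Proposition 4.** *Let $N\ge2$, $\Delta>2\delta N$ and $p_1<2\delta(N+1)$. There are $A$ and $\eta$ satisfying (1) and Condition 1 for which the lowest-score rule gives $\hat A\ne A$.*

*Proof.* Choose $t$ with $p_1/(2(N+1))<t<\delta$. Sell each product $i$ alone for $p_i-t$, and sell $S=[N]\setminus\{1\}$ for $b=p(S)+t$. The total $b$ is read last, and by Theorem 2 the list is then $\hat p_i=p_i-t$ for $i\in[N]$. The score of $S$ is $Nt/N=t$. The score of $[N]$ is $|p_1/(N+1)-t|$, which is less than $t$ because $0<p_1/(N+1)<2t$. So $S$ is not selected. ∎

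For $N=1$ there is no error. The exceptional basket in Theorem 2(c) is then empty, and its totals are read before any price is stored.

### 3.3 Proof of Theorem 2

**The prices.** Since $\Delta>2\delta$, totals with different baskets are distinct and are ordered as their baskets' prices are. In particular, each total has a well-defined basket. Let $q_i$ be the least total with basket $\{i\}$, which exists by Condition 1. Then $q_1<\dots<q_N$. Since $\{i\}$ is the cheapest basket containing $i$,

$$q_i\le b\quad\text{whenever the basket of } b \text{ contains } i. \tag{3}$$

**The test.** We apply test (2) to all $T\subseteq[N]$, with $q$ in place of $\hat p$. Let $b$ have basket $S$. The numbers $b-p(S)$ and $q_i-p_i$ are entries of $\eta$, so

$$\big|\,(b-q(T))-(p(S)-p(T))\,\big|<(|T|+1)\delta. \tag{4}$$

Taking $T=S$ shows that $S$ fits $b$. If $T\ne[N]$ fits $b$, then (4) gives $|p(S)-p(T)|<2(|T|+1)\delta\le2\delta N$, so $T=S$. Thus *$S$ fits $b$, and no other set does, except possibly $[N]$.*

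**The pass.** Suppose inductively that when $b$ is reached, the list consists of those $q_i$ that are less than $b$. This holds at the start, when there are none.

- If $b=q_i$, then neither $S=\{i\}$ nor $[N]$ is available. So $b$ is stored as $\hat p_i$ and assigned $S$.
- If $b$ is none of the $q_i$, then $S$ is available by (3). So nothing is stored, and $b$ is assigned $S$ or $[N]$.

The hypothesis is preserved in both cases. Hence $\hat p=q$.

**The baskets.** An error requires choosing $[N]$ when its proper subset $S$ is also available and fits. The smallest-set rule never does this, which proves (a). Under any rule, if $[N]$ fits $b$, then (4) gives $p([N]\setminus S)<2\delta(N+1)$. This proves (b). It also proves (c), because every $i\ge2$ has $p_i\ge p_1+\Delta\ge2\Delta>2\delta(N+1)$. ∎

### 3.4 Proof of Theorem 3

Define $q$ as above, so that (3) and (4) hold, and make the same inductive hypothesis. If the search returns $T$ for a total $b$ with basket $S$, then (4) gives

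$$|p(S)-p(T)|<2(n+1)\delta+(|T|+1)\delta\le3\delta(N+1)\le\Delta,$$

so $T=S$. Since $S$ fits $b$, the search returns $S$ when $S$ is available and returns nothing otherwise. The two cases of the pass now give $\hat p=q$, and every total is assigned its own basket. ∎

## 4 CONCLUSION

When each product is sold alone at least once, the noise is below $\delta$, and basket prices are more than $2\delta N$ apart, the greedy algorithm stores the least amount paid for each product alone. Starting from this description reduces its analysis to one inequality and a two-case induction. The same inequality shows that the full basket is the only wrong set that can pass the test. Preferring the smaller set removes that error, and gives the guarantee of Fleder and Shah under their original assumptions.
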